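# A cube-root law for learning Latent $k$-polytopes from short documents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bhattacharyya and Kannan (2020) learn the topics of an Ad-Mixture to $\ell_1$ error $\varepsilon$, assuming only that the topics are separated and that a fraction $\gamma$ of the documents lies near each topic. Their documents must have $\Omega(\ln(1/\gamma)/\varepsilon^4)$ words. We ask what happens with shorter documents, and determine the sample complexity up to constants in the exponents. Dividing their length by $\sigma$ brings in an overhead of $(1/\gamma)^{\Theta(\sigma^{1/3})}$ documents, until learning becomes impossible at length $\Theta(\ln(1/\gamma)/\varepsilon)$. Their condition is therefore the threshold for polynomial sample complexity. However, the overhead is additive and does not depend on the vocabulary size. For a large vocabulary, $\Theta(\ln(1/\gamma)/\varepsilon^2)$ words per document are necessary and sufficient to attain the optimal total number of words.

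## 1. Introduction

Throughout, $\|\cdot\|$ is the $\ell_1$ norm, Dist is $\ell_1$ distance, $CH$ is convex hull and $\Delta_d$ is the probability simplex. The support function of $K$ is $h_K(v)=\max_{x\in K}v\cdot x$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

An Ad-Mixture consists of a latent polytope $K=CH(M_1,\dots,M_k)\subseteq\Delta_d$ and a prior $\mu$ on $K$, both unknown. Documents are independent. Document $j$ is generated by drawing $P_j\sim\mu$ and then $m$ independent words from $P_j$. Its vector of word frequencies is $A_j$. For a set $R$ of documents, $A_R$ and $P_R$ denote averages over $R$.

We use the two assumptions of Bhattacharyya and Kannan (2020), with their diameter factor $\nu$ replaced by 1. For every $\ell$:

$$\textbf{Separation:}\quad \mathrm{Dist}\big(M_\ell,\;CH(M_{\ell'}:\ell'\ne\ell)\big)\ge2\varepsilon, \tag{1}$$

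$$\textbf{Proximity:}\quad \mu\{P:\|P-M_\ell\|\le\varepsilon^2/12\}\ge\gamma. \tag{2}$$

These force $k\le1/\gamma$. A learner succeeds if it outputs $k$ points that can be matched to the vertices with all errors at most $\varepsilon$. Let $n^*=n^*(d,m,\varepsilon,\gamma)$ be the least number of documents with which some learner succeeds with probability at least $0.9$ on every Ad-Mixture satisfying (1) and (2).

Bhattacharyya and Kannan average subsets of $\gamma n$ documents. To pay for a union bound over these subsets, they require $m\ge c\ln(1/\gamma)/\varepsilon^4$, which is their condition (8). Is this requirement a feature of the method or of the problem? And how many extra documents make up for shorter ones?

### 1.1. Main result

We assume throughout that $d\ge4$ and that $\varepsilon,\gamma$ are below a small absolute constant. Put

$$L=\ln(1/\gamma),\qquad t=m\varepsilon^2,\qquad T=\max\Big\{L,\;\Big(\frac{L^4}{m\varepsilon^4}\Big)^{1/3}\Big\}.$$

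**Theorem 1.1** *If $m\le L/(128\varepsilon)$, then $n^*=\infty$. If $m\ge200L/\varepsilon$, then*

$$c\left[\frac d{\gamma t}+\frac{d\,e^{-Ct}}{(\gamma t)^2}+e^{cT}\right]\;\le\;n^*\;\le\;C\left[\frac d{\gamma t}+\frac{d\,e^{-ct}}{(\gamma t)^2}+e^{CT}\ln\frac1\varepsilon\right]. \tag{3}$$

The factor $\ln(1/\varepsilon)$ is absorbed into $e^{CT}$ whenever $\gamma\le1/\ln(1/\varepsilon)$. The theorem then gives three regimes in which learning is possible.

| Document length $m$ | Term linear in $d$ | Overhead |
|---|---|---|
| $200L/\varepsilon$ to $cL/\varepsilon^2$ | $d\,e^{-\Theta(t)}/(\gamma t)^2$ | $\exp\Theta\big((L^4/m\varepsilon^4)^{1/3}\big)$ |
| $CL/\varepsilon^2$ to $L/\varepsilon^4$ | $d/(\gamma t)$ | $\exp\Theta\big((L^4/m\varepsilon^4)^{1/3}\big)$ |
| above $L/\varepsilon^4$ | $d/(\gamma t)$ | $(1/\gamma)^{\Theta(1)}$ |

The constants in the exponents of (3) are not matched. In particular, in the last row the bound of Bhattacharyya and Kannan can be better when $d$ is small. As in their work, we do not bound running time.

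### 1.2. Related work

Short documents suffice under stronger assumptions. Examples are anchor words (Arora et al., 2012) and a Dirichlet prior (Anandkumar et al., 2012; Do et al., 2025; Nguyen & Ho, 2026). The contraction rates of Nguyen (2015) for the latent polytope need $\log n=o(m)$. Bhattacharyya et al. (2023) give an algorithm for separated polytopes that is efficient for fixed $\varepsilon$, under a noise bound that again scales as $\varepsilon^2$.

For arbitrary priors, Li et al. (2015) learn $\mu$ in transportation distance. They use $O(k^4d^3\log d/\varepsilon^6)$ documents of at most two words and $(k/\varepsilon)^{O(k)}$ documents of length $\mathrm{poly}(k/\varepsilon)$. The plan of finding a subspace first and then solving a problem free of $d$ comes from that paper and from Rabani et al. (2014).

Chebyshev polynomials and moment matching are standard tools (Wu & Yang, 2019; Vinayak et al., 2019). A cube root arises from a similar balance in noisy population recovery (Polyanskiy et al., 2017), where the unknown lies on a lattice and the power of the logarithm differs. Brunel et al. (2021) estimate a convex support under Gaussian noise one direction at a time. The change at $t\asymp L$ is analogous to the detection boundary for sparse mixtures (Donoho & Jin, 2004). We know of no earlier result giving the trade-off between $m$ and $n$ under (1) and (2).

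## 2. Upper bound

**Theorem 2.1** *The upper bound in (3) holds for $m\ge200L/\varepsilon$. The learner need not know $k$.*

There are three ingredients. Fix $\rho=\varepsilon/100$ and $\tau=0.9\varepsilon$.

**Lemma 2.2 (Coarse subspace)** *Let $m\ge2$. From the number of documents on the right of (3), one can find with probability at least $0.98$ a linear subspace $W$ with $\dim W\le1/\gamma$ and $\mathrm{Dist}(M_\ell,W)\le\rho$ for all $\ell$.*

**Lemma 2.3 (Support values)** *Let $m\ge200L/\varepsilon$ and let $\mathcal G\subseteq[-1,1]^d$ be finite. From $e^{CT}\ln(|\mathcal G|/\varepsilon)$ documents, one can compute numbers $\hat h(g)$ such that, with probability at least $0.98$,*

$$\hat h(g)\le h_K(g)\le\hat h(g)+\varepsilon^2/8\qquad\text{for all }g\in\mathcal G. \tag{4}$$

**Theorem 2.4 (Tilted Direction Certificate)** *For every subspace $W$ there is a set $V\subseteq[-1,1]^d$, of size at most $1+(3/\rho)^{\dim W}$, with the following property. Let $K,K'\subseteq\Delta_d$ be polytopes that satisfy (1) and have all their vertices within $\rho$ of $W$. If*

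$$|h_K(u+\tau v)-h_{K'}(u+\tau v)|\le\varepsilon^2/4\qquad\text{for all }u,v\in V, \tag{5}$$

*then the vertices of $K$ and $K'$ can be matched with all errors less than $\varepsilon$.*

## 3. Lower bounds

Both bounds hold for all $m\ge1$ and for randomized learners.

**Theorem 3.1** *We have $n^*\ge0.4\cdot2^{T/512}$. If $m\le L/(128\varepsilon)$, then $n^*=\infty$. Both statements hold already for quadrilaterals of diameter 1 in $\Delta_4$.*

**Theorem 3.2** *We have $n^*\ge c\,d\max\{1/(\gamma t),\;e^{-36t}/(\gamma t)^2\}$, already for $k=2$.*

Theorems 2.1, 3.1 and 3.2 together prove Theorem 1.1.

## 4. Applications

The first corollary shows that no learner with polynomial sample complexity can weaken condition (8) by more than a constant factor.

**Corollary 4.1 (Cube-root law)** *Let $\gamma\le\varepsilon$ and $d\le\gamma^{-10}$. If $m=L/(\sigma\varepsilon^4)$ with $1\le\sigma\le1/(200\varepsilon^3)$, then $n^*=(1/\gamma)^{\Theta(\sigma^{1/3})}$.*

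By Theorem 3.2, every learner needs $\Omega(d/(\gamma\varepsilon^2))$ words in total. The second corollary finds the shortest documents with which this total suffices. That length *decreases* as the vocabulary grows.

**Corollary 4.2** *Let $d\ge(\gamma\varepsilon)^{-C}$ and put*

$$m^*=\frac L{\varepsilon^2}+\frac{L^4}{\varepsilon^4\ln^3d}.$$

*If $Cm^*\le m\le L/\varepsilon^4$, then $mn^*=\Theta(d/(\gamma\varepsilon^2))$. If $m\le cm^*$, then $mn^*\ge\gamma^{-1/3}\cdot d/(\gamma\varepsilon^2)$.*

**Corollary 4.3** *LDA with prior $\mathrm{Dir}(k,1/k)$ and topics satisfying (1) can be learned for every $m\ge C\ln(k/\varepsilon)/\varepsilon^2$. The number of documents is $O(dk/(m\varepsilon^4))$ plus a term independent of $d$.*

Our lower bounds concern the whole class defined by (1) and (2). They are not claimed for the Dirichlet prior.

## A. Section 2: Intuition behind the learner

Where does $\varepsilon^{-4}$ come from? Assumption (1) allows a corner of $K$ to be flat up to an angle of order $\varepsilon$. Sliding such a corner by $\varepsilon$ moves the boundary by only $O(\varepsilon^2)$. The boundary must therefore be found to accuracy $\varepsilon^2$, while one document has noise $1/\sqrt m$ in a given direction. Three observations let us work with larger noise.

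(a) Accuracy $\varepsilon^2$ is needed only for a short list of support values. If $u$ exposes a vertex $M$ with margin $2\tau$, then $h_K(u+\tau v)-h_K(u)=\tau\,v\cdot M$ for every $v\in[-1,1]^d$.

(b) To draw up this list, it is enough to know the span of $K$ to accuracy $c\varepsilon$. This is the only step whose cost involves $d$.

(c) A support value can be found far below the noise level. Polynomials of degree $r$, scaled to a window of width $w=\sqrt{r/m}$, can be estimated from $e^{O(r)}$ documents. Such a polynomial can be bounded on the window and reach $\exp(cr\sqrt{\varepsilon^2/w})$ at distance $\varepsilon^2$ outside it. Detecting mass $\gamma$ thus requires $r^{3/4}m^{1/4}\varepsilon\asymp L$, that is, $r\asymp T$.

### A.1. Proofs for Section 2

**Proof:** (Of Theorem 2.1) Find $W$ by Lemma 2.2 and take $V$ from Theorem 2.4. On fresh documents, apply Lemma 2.3 to

$$\mathcal G=\{(u+\tau v)/2:u,v\in V\}.$$

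Here $\ln|\mathcal G|\le C\gamma^{-1}\ln(1/\varepsilon)$ and $1/\gamma\le e^T$, so this takes $e^{CT}\ln(1/\varepsilon)$ documents.

Output the vertices of any polytope $K'\subseteq\Delta_d$ that satisfies (1), has its vertices within $\rho$ of $W$, and satisfies (4) in place of $K$. With probability at least $0.96$, $K$ itself qualifies. In that case (5) holds, and Theorem 2.4 finishes the proof. ∎

The two lemmas use the following form of Hoeffding's variance formula for U-statistics.

**Lemma A.1** *Let $Y_1,\dots,Y_q\in[-1,1]$ be i.i.d. with mean $y$. For $0\le j\le q$, let $U_j$ be the average of $\prod_{i\in S}Y_i$ over all $j$-subsets $S$ of $[q]$. Then $\mathbf EU_j=y^j$ and $\mathbf EU_j^2\le(y^2+j/q)^j$.*

**Proof:** Let $\bar U_i$ be the same average formed from the variables $Y_1-y,\dots,Y_q-y$. Expanding the products gives $U_j=\sum_i\binom jiy^{j-i}\bar U_i$. The $\bar U_i$ are orthogonal, $\bar U_0=1$, and $\mathbf E\bar U_i^2\le1/\binom qi$. Now use $\binom ji/\binom qi\le(j/q)^i$ and the binomial theorem. ∎

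**Intuition** For Lemma 2.2, subset averaging works when $t\ge CL$, because we only ask for accuracy $c\varepsilon$. For smaller $t$, we test whether $v\cdot P$ nearly vanishes, for each $v$ in a fixed finite family, by estimating one even moment. We then pick a subspace that nearly annihilates none of the rejected directions.

**Proof:** (Of Lemma 2.2) Note that $\varepsilon^2/12\le\rho/4$.

*Case 1: $m\rho^2\ge128L$.* Take

$$n=\Big\lceil\frac{128(d+5)}{\gamma m\rho^2}+\frac{16L}\gamma\Big\rceil,\qquad s=\lceil\gamma n/2\rceil.$$

Condition on the latent points. For fixed $R$ of size $s$ and $v\in\{-1,1\}^d$, Hoeffding's inequality gives

$$\Pr\big(v\cdot(A_R-P_R)>\rho/4\big)\le e^{-sm\rho^2/32}.$$

There are at most $2^d(2e/\gamma)^s\le2^de^{2Ls}$ pairs $(R,v)$, and $sm\rho^2/32\ge2Ls+d+5$. So with probability at least $0.99$, $\|A_R-P_R\|\le\rho/4$ for all such $R$.

By (2) and Chernoff's bound, every vertex has $s$ latent points within $\rho/4$ of it, except with probability $ke^{-\gamma n/8}\le\gamma\le0.01$.

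Choose any $W$ of dimension at most $1/\gamma$ that is within $\rho/4$ of every $A_R$ with $|R|=s$. The span of $K$ qualifies. Each vertex is within $\rho/2$ of some $A_R$, and hence within $\rho$ of $W$.

*Case 2: $m\rho^2<128L$.* Put

$$\eta=\rho/2,\qquad\zeta=\gamma\eta,\qquad z=m\eta^2<32L,\qquad r=2\lceil z/400\rceil\le m.$$

Call $v\in[-1,1]^d$ *null* if $|v\cdot x|\le\zeta$ for all $x\in K$. Call it *active* if $v\cdot M_\ell\ge3\rho/4$ for some $\ell$. Consider a block of

$$N=\big\lceil8/\gamma+2^{12}\gamma^{-2}(4r/z)^r\big\rceil$$

documents. For a document with words $x_1,\dots,x_m$, form $U_r$ from the numbers $v_{x_1},\dots,v_{x_m}$. Let $X$ be the sum of these $N$ statistics. Set $S_0=\gamma N\eta^r/2$ and $p=2^{-r-5}$.

**Claim A.1** *$\Pr(X>S_0/2)$ is at least $p$ if $v$ is active, and at most $p/4$ if $v$ is null.*

**Proof:** Given the latent points, $X$ has mean $S=\sum_j(v\cdot P_j)^r$. The terms are nonnegative since $r$ is even, so $\sum_j(v\cdot P_j)^{2r}\le S^2$. The choice of $N$ gives $N(r/m)^r\le2^{-2r-10}S_0^2$. By Lemma A.1,

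$$\mathbf E[X^2\mid P_1,\dots,P_N]\le S^2+2^r\big(S^2+N(r/m)^r\big)\le2^{r+1}S^2+2^{-r-10}S_0^2. \tag{A.1}$$

If $v$ is null, then $S\le N\zeta^r=2\gamma^{r-1}S_0$. Markov's inequality bounds the probability by $2^{r+5}\gamma^{2r-2}+2^{-r-8}$. This is at most $p/4$ when $\gamma\le2^{-9}$.

If $v$ is active, then $v\cdot P\ge\eta$ with probability at least $\gamma$. Since $\gamma N\ge8$, Chernoff's bound gives $S\ge S_0$ with probability at least $1/2$. On that event, (A.1) is at most $2^{r+2}S^2$. Conditionally, Cauchy–Schwarz gives

$$S/2\le\mathbf E\big[X\,\mathbf 1_{X>S/2}\big]\le\big(2^{r+2}S^2\Pr(X>S/2)\big)^{1/2}.$$

So the conditional probability of $X>S_0/2$ is at least $2^{-r-4}$. ∎

Let $\mathcal D$ consist of the vectors in $[-1,1]^d$ whose coordinates are all $\pm1$, except for at most $1/\gamma$ coordinates that are integer multiples of $\zeta$. Then $|\mathcal D|\le3^d(3/\zeta)^{1/\gamma}$.

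Take $\lceil Cp^{-1}\ln(100|\mathcal D|)\rceil$ independent blocks. *Flag* $v\in\mathcal D$ if $X>S_0/2$ in more than a $p/2$ fraction of them. By the claim and Chernoff's bound, with probability at least $0.99$ every active $v\in\mathcal D$ is flagged and no null one is.

Choose any $W$ of dimension at most $1/\gamma$ such that no flagged $v$ satisfies

$$|v\cdot x|\le\zeta\|x\|\qquad\text{for all }x\in W. \tag{A.2}$$

The span of $K$ qualifies, because for that subspace (A.2) implies that $v$ is null.

Suppose $\mathrm{Dist}(M_\ell,W)>\rho$. By duality, the maximum of $v\cdot M_\ell$ over $[-1,1]^d\cap W^\perp$ exceeds $\rho$. It is attained at an extreme point, which has at most $\dim W$ coordinates different from $\pm1$. Round those coordinates towards zero to multiples of $\zeta$. The resulting vector lies in $\mathcal D$, is active, and satisfies (A.2). This contradicts the choice of $W$.

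It remains to count documents. We used at most $C2^rN\ln|\mathcal D|$, and

$$2^rN\le C\big[2^r/\gamma+\gamma^{-2}(8r/z)^r\big].$$

If $z\le400$, then $r=2$ and the bracket is at most $C/(\gamma z)^2$. Otherwise $z/200\le r\le z/100\le L/3$, and each term in the bracket is at most $\gamma^{-2}e^{-r}$. Since $z=t/40000$, in both cases

$$2^rN\le Ce^{-ct}/(\gamma t)^2.$$

Finally, $\ln|\mathcal D|\le2d+C\gamma^{-1}\ln(1/(\gamma\varepsilon))$. The first summand gives the second term of (3). Because $1/t\le T^3$ and $L\le T$, the other summand contributes at most $e^{CT}\ln(1/\varepsilon)$. ∎

**Intuition** For Lemma 2.3, we test whether the law of $g\cdot P$ has mass to the right of a threshold $a$. A polynomial that is bounded only on a short window could be huge further left. We therefore multiply it by a decaying factor, which is estimated from the other half of the document. Laguerre polynomials suit this purpose because they are bounded by an exponential on a whole half-line.

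**Proof:** (Of Lemma 2.3) By discarding words we may assume $m\le L/\varepsilon^4$. This changes $T$ by at most a factor of 2, and now $T^3=L^4/(m\varepsilon^4)$. Set

$$\delta=\varepsilon^2/100,\quad q=\lfloor m/2\rfloor,\quad r=\lceil200T\rceil,\quad w=\sqrt{r/q},\quad\lambda=\sqrt{rq}.$$

We have $T/m=(L/(m\varepsilon))^{4/3}\le200^{-4/3}$ and $q\ge m/4$. Hence $r\le q$ and $w\le1$. Substitution also gives

$$r\lambda\delta\ge14L^2,\qquad\lambda\delta\le\sqrt{rL}/100\le r/100. \tag{A.3}$$

Define

$$\Lambda(x)=\sum_{i=0}^r\binom ri\frac{x^i}{i!},\qquad f(y)=\Lambda(\lambda y)\,(1+wy)^q.$$

The polynomial $\Lambda(-x)$ is the $r$th Laguerre polynomial. It satisfies $|\Lambda(-x)|\le e^{x/2}$ for all $x\ge0$ (Szegő, 1975, (7.21.3)).

**Claim A.2** *We have $|f|\le1$ on $[-1,0]$, $f\ge1$ on $[0,1]$, and $f\ge e^2/\gamma$ on $[\delta,1]$.*

**Proof:** For $y\in[-1,0]$ we have $0\le(1+wy)^q\le e^{-\lambda|y|}$, which gives the first statement. On $[0,1]$, $f$ is increasing and $f(0)=1$. Let $j=\lceil L\rceil+2$, so that $j\le2L\le r$. By (A.3),

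$$f(\delta)\ge\binom rj\frac{(\lambda\delta)^j}{j!}\ge\Big(\frac{r\lambda\delta}{j^2}\Big)^j\ge e^j\ge e^2/\gamma.\qquad∎$$

Fix $g\in\mathcal G$ and $a\in[-1,1]$. For a document with words $x_i$, put $Y_i=(g_{x_i}-a)/2\in[-1,1]$. Given $P$, these are i.i.d. with mean $y=(g\cdot P-a)/2$. Form $U_0,\dots,U_r$ from $Y_1,\dots,Y_q$, and let

$$G_1=\sum_{i=0}^r\binom ri\frac{\lambda^iU_i}{i!},\qquad G_2=\prod_{i=q+1}^{2q}(1+wY_i),\qquad G=G_1G_2.$$

Given $P$, the two factors are independent, so $\mathbf E[G\mid P]=f(y)$.

By Lemma A.1, the conditional $L^2$ norm of $U_i$ is at most $(|y|+w)^i$. Using $x^i/i!\le4^ie^{x/4}$ for $x\ge0$ and $\lambda w=r$, we get

$$\mathbf E[G_1^2\mid P]\le25^re^{(\lambda|y|+r)/2}.$$

Also $\mathbf E[G_2^2\mid P]\le(1+2wy+w^2)^q\le e^{2\lambda y+r}$. Since $25e^{3/2}<e^5$,

$$\mathbf E[G^2\mid P]\le\exp\big(5r+2\lambda y+\lambda|y|/2\big). \tag{A.4}$$

Write $h=h_K(g)$, and let $a$ range over the grid $-1,-1+2\delta,\dots$ in $[-1,1]$. Let $a^*$ be the largest grid point not exceeding $h-\varepsilon^2/12-2\delta$, if there is one. Then $h-a^*<\varepsilon^2/12+4\delta<\varepsilon^2/8$.

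- If $a\ge h$, then $y\le0$ always. So $\mathbf EG\le1$ and $\mathbf EG^2\le e^{5r}$.
- If $a=a^*$, then (2), applied to a vertex maximizing $g$, gives $y\ge\delta$ with probability at least $\gamma$. So $\mathbf EG\ge e^2-1>6$. Moreover $y\le7\delta$ always, so $\mathbf EG^2\le e^{6r}$ by (A.3) and (A.4).

Estimate each $\mathbf EG$ by the median of $\lceil C\ln(|\mathcal G|/\varepsilon)\rceil$ independent averages of $\lceil e^{6r}\rceil$ documents. In the two cases above, each average is within 2 of its mean with probability at least $3/4$, by Chebyshev's inequality. So with probability at least $0.98$, all the medians in these cases are within 2 of their means.

Let $\hat h(g)$ be the largest grid point whose estimate exceeds $3.5$, or $-1$ if there is none. Then $a^*\le\hat h(g)\le h$, which gives (4). [If $a^*$ does not exist, then $h<-1+\varepsilon^2/8$, and $-1\le\hat h(g)\le h$ is enough.] ∎

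**Intuition** The subspace $W$ is too coarse to determine support values to accuracy $\varepsilon^2$, and we never use it for that. It only chooses directions. The support values in (5) are those of $K$ and $K'$ themselves, so the error $\rho$ is never divided by $\tau$.

**Proof:** (Of Theorem 2.4) Restricted to $W$, the vectors of $[-1,1]^d$ lie in the unit ball of the dual of $(W,\|\cdot\|)$. By the usual volume bound, there is a set $V\subseteq[-1,1]^d$ of size at most $(3/\rho)^{\dim W}$ such that every $v_0\in[-1,1]^d$ has a *representative* $v\in V$ with $|(v-v_0)\cdot x|\le\rho\|x\|$ on $W$. Add $0$ to $V$. For $x\in\Delta_d$ within $\rho$ of $W$, we obtain

$$|(v-v_0)\cdot x|\le\rho(1+\rho)+2\rho\le4\rho. \tag{A.5}$$

Let $M$ be a vertex of $K$. By (1) and duality, some $u_0\in[-1,1]^d$ has $u_0\cdot(M-M_\ell)\ge2\varepsilon$ for all other vertices $M_\ell$. By (A.5), its representative $u$ has margin at least $2\varepsilon-8\rho>2\tau$. Since $\|M-M_\ell\|\le2$, the vertex $M$ maximizes $u+\tau v$ over $K$ for every $v\in V$.

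Let $M'$ be a vertex of $K'$ that maximizes $u$. Applying (5) with $v$ and with $0$,

$$(u+\tau v)\cdot M'\le(u+\tau v)\cdot M+\varepsilon^2/4,\qquad u\cdot M'\ge u\cdot M-\varepsilon^2/4.$$

Subtracting gives $v\cdot(M'-M)\le\varepsilon^2/(2\tau)=5\varepsilon/9$ for all $v\in V$. Take $v$ to represent the sign vector of $M'-M$. Then (A.5) yields

$$\|M'-M\|\le5\varepsilon/9+8\rho<\varepsilon.$$

Distinct vertices of $K$ are at least $2\varepsilon$ apart, so the map $M\mapsto M'$ is injective. By symmetry there is also an injection from the vertices of $K'$ to those of $K$. Hence the map is a bijection. ∎

## B. Proofs for Section 3

Both proofs use one identity. Let $Q\in\Delta_d$, and let $\phi$ be a function on words with $\mathbf E_Q\phi=0$ and $\mathbf E_Q\phi^2\le1$. Write $Q_y=Q\cdot(1+y\phi)$, where the product is coordinatewise. If $P=Q_y$ with $y\sim\pi$, then the density of a document with respect to $Q^{\otimes m}$ is

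$$\sum_{S\subseteq[m]}\mathbf E_\pi\big[y^{|S|}\big]\prod_{i\in S}\phi(x_i). \tag{B.1}$$

The products in this sum are orthogonal in $L^2(Q^{\otimes m})$ and have norm at most 1.

**Intuition** For Theorem 3.1, we slide a nearly flat corner along one of its edges by order $\varepsilon$. The new vertex sticks out of the old polytope by only order $\varepsilon^2$. We hide it by placing mass on a segment just beneath it, so that many moments along that segment agree.

**Lemma B.1** *Let $r\ge1$ be an integer, and let $w,\delta>0$ satisfy $16r^2\delta\le L^2w$. There are distributions $\pi$ on $[-w,0]$ and $\pi'$ on $[-w,0]\cup\{\delta\}$ that have the same first $r$ moments and satisfy $\pi'(\{\delta\})\ge\sqrt\gamma$.*

**Proof:** Let $\mathrm{Ch}_r$ be the Chebyshev polynomial of degree $r$. Let $0=y_0>\dots>y_r=-w$ be the points with $\mathrm{Ch}_r(1+2y_i/w)=(-1)^i$, and let $\ell_i$ be the Lagrange basis polynomials for these nodes. The sign of $\ell_i(\delta)$ is $(-1)^i$. Using $1+2\delta/w\le\cosh(2\sqrt{\delta/w})$, we get

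$$\sum_i|\ell_i(\delta)|=\mathrm{Ch}_r(1+2\delta/w)\le e^{2r\sqrt{\delta/w}}\le\gamma^{-1/2}.$$

Consider the signed measure with mass 1 at $\delta$ and mass $-\ell_i(\delta)$ at each $y_i$. It annihilates all polynomials of degree at most $r$. So its positive and negative parts have the same total mass, which is at most $\gamma^{-1/2}$. Normalize them to obtain $\pi'$ and $\pi$, respectively. ∎

**Proof:** (Of Theorem 3.1) Identify $(a,b)\in[-1,1]^2$ with

$$\tfrac14(1+a,\,1-a,\,1+b,\,1-b)\in\Delta_4.$$

The distance between $(a,b)$ and $(a',b')$ is then $(|a-a'|+|b-b'|)/2$. Put $\alpha=8\varepsilon$. Both $K$ and $K'$ have the vertices $(-1,0)$, $(1,0)$ and $(0,-1)$. The fourth vertex is

$$p=(0,\alpha)\ \text{ for }K,\qquad p'=(\alpha,\alpha+\alpha^2)\ \text{ for }K'.$$

Both polytopes have diameter 1. Both satisfy (1), since each vertex is separated from the others by a gap of at least $\alpha$ in one coordinate. The point $p$ lies on the segment from $(-1,0)$ to $p'$, so $K\subseteq K'$. The point $p'$ is at least $4\varepsilon$ from every vertex of $K$, so no output is correct for both polytopes.

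Let $b_0=\alpha-\alpha^2$, $\delta=2\alpha^2=128\varepsilon^2$ and $Q_y=(\alpha,b_0+y)$. Then $Q_\delta=p'$. Also $Q_y\in K$ for $y\in[-1/4,0]$, because $(\alpha,b_0)$ and $(\alpha,\alpha-1)$ lie on edges of $K$. This family has the form used in (B.1), with

$$\phi=\Big(0,\;0,\;\frac1{1+b_0},\;\frac{-1}{1-b_0}\Big),\qquad\mathbf E_{Q_0}\phi^2=\frac1{2(1-b_0^2)}\le1.$$

Both priors put mass $1/8$ on each vertex of $K$. The remaining half is the law of $Q_y$, where $y\sim\pi$ for $K$ and $y\sim\pi'$ for $K'$. Assumption (2) holds for both as long as $\pi'(\{\delta\})\ge2\gamma$. If the two laws of one document are at total variation distance $\xi$, a successful learner needs $n\xi\ge0.8$.

Put $\bar r=\lfloor(L^4/(m\varepsilon^4))^{1/3}/512\rfloor$. For $1\le r\le\min(m,\bar r)$, Lemma B.1 applies with $w=\frac14\sqrt{r/m}\le\frac14$. [Its hypothesis reads $2^{26}r^3m\varepsilon^4\le L^4$.] There are three cases.

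*Case 1: $m\le\bar r$.* This includes every $m\le L/(128\varepsilon)$. Take $r=m$. By (B.1), the two laws of a document coincide, so $n^*=\infty$.

*Case 2: $L/4\le\bar r<m$.* Take $r=\bar r$. Then $\delta/w\le L^2/(16r^2)\le1$, so the $j$th moments of $\pi$ and $\pi'$ differ by at most $2w^j$. By (B.1) and Cauchy–Schwarz,

$$\xi^2\le\sum_{j>r}\binom mjw^{2j}\le\sum_{j>r}\Big(\frac{er}{16j}\Big)^j\le4^{-r}.$$

In this case $\bar r=\lfloor T/512\rfloor$, so $n^*\ge0.8\cdot2^{\bar r}\ge0.4\cdot2^{T/512}$.

*Case 3: $\bar r<L/4$.* Here $T\le256L$. Let $\pi$ be the point mass at 0, and obtain $\pi'$ by moving mass $2\gamma$ to $\delta$. Then $\xi\le\gamma$, so $n^*\ge0.8e^L\ge0.4\cdot2^{T/512}$. ∎

**Intuition** For Theorem 3.2, a rare topic differs from the uniform distribution by an unknown sign pattern. A common topic cancels its effect on the word frequencies. When documents are too short to reveal their topic, the information in each is then quadratic in $\gamma$.

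**Proof:** (Of Theorem 3.2) Let $D=\lfloor d/2\rfloor$ and let $Q$ be uniform on $2D$ words. By the Gilbert–Varshamov bound, there is a set $\mathcal S\subseteq\{-1,1\}^D$ with $|\mathcal S|\ge e^{D/8}$ and pairwise Hamming distances at least $D/4$. For $s\in\mathcal S$, put $\phi_s(2i-1)=s_i$ and $\phi_s(2i)=-s_i$.

Let $\eta=6\varepsilon$. Instance $s$ has $P=Q\cdot(1+y\phi_s)$, where $y=\eta$ with probability $\gamma$ and $y=-\gamma\eta/(1-\gamma)$ otherwise. These two points are its vertices, and (1) and (2) hold. The rare vertex of one instance is at least $3\varepsilon$ from both vertices of any other. So a correct output determines $s$.

We have $\mathbf Ey=0$ and $|\mathbf Ey^j|\le2\gamma\eta^j$ for $j\ge2$. Put $x=m\eta^2=36t$, and let $\kappa$ be the Kullback–Leibler divergence of the law of one document from $Q^{\otimes m}$. It is the same for all $s$. By convexity and the inequality $\mathrm{KL}\le\chi^2$,

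$$\kappa\le m\,\mathbf Ey^2\le2\gamma x.$$

Applying $\mathrm{KL}\le\chi^2$ directly to (B.1) gives

$$\kappa\le4\gamma^2\sum_{j\ge2}x^j/j!\le2\gamma^2x^2e^x.$$

For uniform $s\in\mathcal S$, the mutual information between $s$ and $n$ documents is at most $n\kappa$. By Fano's inequality and $|\mathcal S|\ge2$, success probability $0.9$ requires

$$n\kappa\ge0.9\ln|\mathcal S|-0.33\ge0.4\ln|\mathcal S|\ge D/20.$$

The two bounds on $\kappa$ give the theorem. ∎

**Remark B.1** *Up to constants, both lower bounds hold for every prescribed $k$ with $4\le k\le\min\{d/2,1/(2\gamma)\}$. Run the constructions with $2\gamma$ in place of $\gamma$, on half of the vocabulary. Then add the missing topics, each concentrated on its own new word and given mass $\gamma$. Assumptions (1) and (2) hold, and the new documents carry no information about the instance. For $\gamma=1/(2k)$, the term linear in $d$ is thus of order $dk/(m\varepsilon^2)$ when $t\ge C\ln k$, and of order $dk^2/(m^2\varepsilon^4)$ when $t\le1$.*

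## C. Proofs for Section 4

**Proof:** (Of Corollary 4.1) Here $m\ge200L/\varepsilon$ and $T=\sigma^{1/3}L$. Since $d\le e^{10T}$, $1/t\le T^3$ and $\ln(1/\varepsilon)\le L$, every term on the right of (3) is at most $e^{CT}$. Theorem 3.1 gives the lower bound. ∎

**Proof:** (Of Corollary 4.2) Suppose $Cm^*\le m\le L/\varepsilon^4$ with $C$ large. Then the factor $e^{-ct}$ in (3) is at most $\gamma$, so the second term is at most the first. Also $T\le\max\{L,C^{-1/3}\ln d\}$, which makes the exponential in the third term at most $\sqrt d$. Since $m\ln(1/\varepsilon)\le\sqrt d$, we obtain $mn^*=O(d/(\gamma\varepsilon^2))$. Theorem 3.2 gives the matching lower bound.

Now suppose $m\le cm^*$ with $c$ small. Then $t\le2cL$ or $T\ge(2c)^{-1/3}\ln d$. In the first case $e^{-36t}\ge\sqrt\gamma$, and Theorem 3.2 gives

$$mn^*=\Omega\Big(\frac{\gamma^{-1/2}}L\cdot\frac d{\gamma\varepsilon^2}\Big).$$

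In the second case Theorem 3.1 gives $n^*\ge d^2$. Each implies the stated bound. ∎

**Proof:** (Of Corollary 4.3) We may take $k\ge2$. The weight $x$ of topic $\ell$ has density

$$\frac{\sin(\pi/k)}\pi\,x^{1/k-1}(1-x)^{-1/k}\ge\frac2{\pi k}.$$

Also $\|P-M_\ell\|\le2(1-x)$. Hence (2) holds with $\gamma=\varepsilon^2/(40k)$. Apply Theorem 2.1, noting that for $t\ge CL$ the second term of (3) is at most the first. ∎
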